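# Rigidity of Two-Step Semiparametric Estimators of Time Series Conditional Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

A misspecified volatility model is often corrected by a nonparametric function of its own output and of lagged returns. We determine when such a correction can recover the true conditional variance. We assume that returns have a positive conditional density, and that the fitted and true models are smooth, nondegenerate, invertible recursions of finite dimension, written in coordinates in which a zero return acts linearly. The true state can then be recovered by a measurable correction if and only if it is a polynomial in the fitted state. For recursions of GARCH type the polynomial is linear. In particular, if the truth has a one-dimensional state, a GARCH(1,1) fit can be repaired only when the truth is a transformed GARCH(1,1) recursion with exactly the fitted persistence. Log-normal stochastic volatility cannot be recovered from any first stage in our class. For first stages that are linear in squared returns, and for two classes of truths, we also bound the remaining error from below, uniformly over all coefficients and corrections.

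**Key Words:** Conditional Variance, Misspecification, Semiparametric Models, Dimension Reduction

**JEL Classifications:** C14, C22, C58.

## 1 Introduction

Most models make the conditional variance $\sigma_t^2$ of a return $y_t$ depend on the entire past, through either a GARCH recursion or a latent volatility process. A smoother cannot condition on the entire past. A natural compromise is to let a parametric model compress the past into a few numbers and then to smooth on those. Mishra, Su and Ullah (2008), hereafter MSU, multiply a fitted parametric variance by a nonparametric function of the lagged return and the lagged fitted variance. They obtain consistency without assuming that the parametric model is correct. Long et al. (2011) extend the method to covariance matrices, and the combination of fitted variances by a neural network (Donaldson and Kamstra, 1996) has the same structure.

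The consistency result of MSU rests on their Assumption A0, which says that the compression loses nothing. To our knowledge, it has not been determined how much misspecification this assumption tolerates. Other results avoid the question. Nelson (1992) lets the sampling interval shrink, and Boyd and Chua (1985) let the number of linear filters grow. Linton and Mammen (2005) and Yang (2006) build the nonparametric component into a model that is assumed correct. Bühlmann and McNeil (2002), Meister and Kreiss (2016) and Deng et al. (2026) estimate the recursion itself, the last two at nearly minimax rates.

We answer the question for returns with a positive conditional density and for the smooth recursions that we call regular filters. The correction may be any measurable function of any finite number of fitted models and lags. There are four results.

First, if the truth is also a regular filter, its state can be recovered if and only if it is a polynomial of bounded degree in the fitted state. Lags never help, and the two models must share a persistence root unless the truth is constant.

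Second, for filters of GARCH type, which include GJR, power ARCH and invertible EGARCH, the polynomial is linear. Apart from the link between the true state and the variance, an exact nonparametric correction is then a linear regression.

Third, no regular filter of any dimension recovers the conditional variance of a log-normal stochastic volatility model, or of an ARCH($\infty$) model whose lag polynomial is not rational.

Fourth, we bound the error left by $d$ statistics that are linear in squared returns. For a smooth one-dimensional truth, either one statistic suffices or the error is at least $e^{-Cd}$. In a Gaussian model with a bounded news impact curve and persistence $\lambda$, the error is at least $c(1-\lambda)\lambda^{Cd}$, with constants free of $\lambda$.

The proofs borrow several ideas. The use of inputs of maximal rank comes from nonlinear control theory (Sussmann, 1977; Jakubczyk and Sontag, 1990). That a smooth map intertwining two linear contractions is a polynomial is a classical normal form argument; see Sternberg (1957) and Kvalheim and Revzen (2021). The passage from measurable to smooth solutions is in the spirit of Livšic (1972). Ferrante and Runggaldier (1990) study when a whole conditional distribution admits a finite-dimensional filter, and Hazewinkel et al. (1983) exclude such filters for the cubic sensor. Our main step is to transport a relation that holds only almost surely to the state reached after a long run of zero returns. That state typically lies on the boundary of the support.

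Section 2 characterizes exact corrections. Section 3 gives the lower bounds and examines the designs of MSU. Section 4 concludes, and the Appendix contains the proofs.

## 2 Exact Corrections

### 2.1 The Model and the Recovery Problem

Let $\{y_t\}$ be strictly stationary, let $\mathcal F_{t-1}$ be generated by $y_{t-1},y_{t-2},\ldots$, and let $\sigma_t^2=E(y_t^2|\mathcal F_{t-1})$. Any conditional mean is taken to have been removed. Let $Z_t$ collect the states of the first-stage models at their pseudo-true parameters.

**Definition (Recoverability)** *A process $V$ is recoverable from a process $Z$ if, for some finite $p$ and some Borel function $\Psi$,*
$$V_t=\Psi(Z_t,\ldots,Z_{t-p},\,y_{t-1},\ldots,y_{t-p})\quad\text{a.s. for all }t.\tag{2.1}$$

Recoverability is transitive.

**Remark 1.** Assumption A0 of MSU gives $\sigma_t^2=\sigma_p^2(X_{1,t},\gamma^0)\,\sigma_{np}^2(X_{2,t})$. When $X_{1,t}$ and $X_{2,t}$ are computed from the first stage and from lagged returns, this implies that $\sigma^2$ is recoverable from $Z$. More generally, suppose that an estimator differs by $o_p(1)$ from nonrandom functions of the arguments in (2.1), with $p$ fixed. Limits in probability preserve measurability, so the estimator can be consistent only if $\sigma^2$ is recoverable.

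### 2.2 Regular Filters

**Definition (Regular filter)** *Let $Z_t$ be a fixed Borel function of $(y_{t-1},y_{t-2},\ldots)$ with values in an open set $\mathcal O\subset\mathbb R^d$ that contains $0$, and suppose that $Z_{t+1}=F(y_t,Z_t)$. We call $Z$ a regular filter if the following hold.*

*(i) $F:\mathbb R\times\mathcal O\to\mathcal O$ and $D_zF$ are continuous, and $F$ is $C^\infty$ where $y\ne0$.*

*(ii) $F(0,z)=\Lambda z$, where all eigenvalues of $\Lambda$ have modulus in $(0,1)$.*

*(iii) For each $z$, the matrix $D_zF(y,z)$ is invertible for almost every $y$.*

*(iv) The recursion started from $0$ at date $t-n$ converges in probability to $Z_t$ as $n\to\infty$.*

*We say that $Z$ is of GARCH type if, in addition, every $D_zF(y,z)$ commutes with $\Lambda$.*

We call the eigenvalues of $\Lambda$ the *persistence roots*. A *word* is a finite sequence $w=(w_1,\ldots,w_n)$ of returns, which we call its letters. We write
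$$F_w=F(w_n,\cdot)\circ\cdots\circ F(w_1,\cdot),\qquad Z(w)=F_w(0).$$
The *response function* $w\mapsto Z(w)$ does not involve the law of the returns.

**Assumptions**

**A1.** The conditional law of $y_t$ given $\mathcal F_{t-1}$ has a Lebesgue density that is positive almost everywhere.

**A2.** The first stage $Z$ is a regular filter, with recursion $F$ and matrix $\Lambda_Z$.

**A3.** There is a regular filter $S$, with recursion $H$ and matrix $\Lambda_S$, such that each of $\sigma^2$ and $S$ is recoverable from the other.

A3 holds if $\sigma_t^2=G(S_t)$ for a one-dimensional regular filter $S$ and an injective Borel link $G$. We then call the truth *first order*.

**Remark 2.** Condition (iv) is the usual invertibility requirement (Straumann and Mikosch, 2006). Condition (ii) is mostly a choice of coordinates. Suppose that $F(0,\cdot)$ is a smooth injective local diffeomorphism with a globally attracting hyperbolic fixed point. Suppose also that no eigenvalue there is a product of two or more eigenvalues, which is automatic in dimension one. Sternberg (1957) gives a smooth local linearization, and iteration extends it to $\mathcal O$.

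**Remark 3.** One-dimensional regular filters are of GARCH type. So are regular filters of the linear form $F(y,z)=\Lambda z+m(y)$. Stacking filters preserves both regularity and GARCH type.

Measured from their levels under zero returns, GARCH(1,1) and GJR are linear in $\sigma^2$, and power ARCH is linear in $\sigma^\delta$. EGARCH becomes $F(y,z)=\beta z+(ay+b|y|)e^{-z/2}$. A GARCH($p,q$) variance is recoverable from the linear filter whose $\Lambda$ is the companion matrix of its autoregressive polynomial. An ARCH($q$) first stage corresponds to $Z\equiv0$. These linear filters satisfy (iv) whenever $E\log^+|y_t|<\infty$.

### 2.3 Rigidity under General Conditions

Let $\rho$ be the largest modulus of a persistence root of $Z$, and let $\underline\lambda$ be the smallest modulus of a persistence root of $S$.

**Theorem 2.1** *Under Assumptions A1–A3, $\sigma^2$ is recoverable from $Z$ if and only if there is a polynomial map $P$ of degree at most $\log\underline\lambda/\log\rho$ such that*
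$$S(w)=P(Z(w))\quad\text{for every word }w.\tag{2.2}$$
*In that case $S_t=P(Z_t)$ a.s., and $S$ and $Z$ share a persistence root unless $S\equiv0$.*

**Remark 4.** No regularity is assumed of $\Psi$ in (2.1). Condition (2.2) involves neither the number of lags nor the law of the returns. Nonlinear polynomials do occur. If $Z_1$ and $Z_2$ are GARCH(1,1) filters with roots $\beta$ and $\beta^2$, then $S=(Z_1,Z_2+Z_1^2)$ is a regular filter.

**Remark 5.** Some regularity in $y$ is essential. The discontinuous recursion $Z_{t+1}=Z_t/3+1(y_t>0)$ stores every past sign in its ternary digits. It therefore recovers $S_{t+1}=\lambda S_t+1(y_t>0)$ for every $\lambda\in(0,1)$.

### 2.4 Rigidity for Filters of GARCH Type

**Theorem 2.2** *Suppose that Assumptions A1–A3 hold and that $Z$ and $S$ are of GARCH type. Then $\sigma^2$ is recoverable from $Z$ if and only if $S_t=LZ_t$ a.s. for a constant matrix $L$.*

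The leading case is the following.

**Corollary 2.3** *Suppose that A1 holds, that $E\log^+|y_t|<\infty$, and that the truth $\sigma_t^2=G(S_t)$ is first order and not constant. Let the first stage consist of GARCH(1,1) variances with positive ARCH coefficients and roots $\beta_1,\ldots,\beta_d\in(0,1)$. Then $\sigma^2$ is recoverable if and only if*
$$S_{t+1}=\beta_iS_t+\alpha y_t^2\quad\text{a.s., for some }i\text{ and some }\alpha.$$

**Remark 6.** The link $G$ is affine in GJR and in the additive news impact models of Engle and Ng (1993). For regular truths with an affine link, the corrected GARCH(1,1) can be exact only if the truth is itself GARCH(1,1). For other links, the pseudo-true persistence must equal the true one.

The next corollary limits what any first stage can achieve, whether or not it is of GARCH type.

**Corollary 2.4** *Fix a first-stage recursion of dimension $d$. Consider all first-order truths, each with its own return law, for which A1–A2 hold and $\sigma^2$ is recoverable. Their response functions span a linear space of dimension at most $d$.*

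Up to the link, the first-order truths that a given first stage can repair therefore lie in a $d$-parameter family.

### 2.5 Long Memory and Stochastic Volatility

We now drop A3.

**Theorem 2.5** *Under Assumptions A1–A2, $\sigma^2$ is not recoverable from $Z$ in either of the following cases.*

*(a) $\sigma_t^2=\omega+\sum_{j\ge1}a_jy_{t-j}^2$ with $\omega>0$ and $a_j\geq0$, and the power series $\sum_ja_jx^j$ is not rational.*

*(b) $y_t=e^{x_t/2}\eta_t$, where $\{\eta_t\}$ is i.i.d. $N(0,1)$ and independent of $\{x_t\}$, and $x_t$ is a constant plus a nonempty finite sum of independent stationary Gaussian AR(1) processes with coefficients $\phi_i\in(0,1)$ and variances $\varsigma_i>0$.*

Part (b) concerns the single moment $E(y_t^2|\mathcal F_{t-1})$, and not the whole filtering distribution.

## 3 Size of the Error and Examples

### 3.1 Lower Bounds

We next ask how small the error can be made. Consider all $d$-dimensional statistics
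$$X_t=\sum_{j\ge1}\left\{a_j^+(y_{t-j}^+)^2+a_j^-(y_{t-j}^-)^2\right\},\qquad a_j^\pm\in\mathbb R^d,\tag{3.1}$$
where the series converges in probability. Up to constants, a coordinate may be a GARCH, GJR or FIGARCH variance, or a lag of one. It may also be $y_{t-j}|y_{t-j}|$, which determines the return $y_{t-j}$. Define
$$R_d=\inf E\{\sigma_t^2-\psi(X_t)\}^2,$$
where the infimum is over all coefficients in (3.1) and all Borel $\psi$. A lower bound on $R_d$ also applies when the coefficients and $\psi$ are estimated from an independent sample of any size.

**Theorem 3.1** *Let $y_t=\sigma_t\eta_t$, where $\eta_t$ is independent of $\mathcal F_{t-1}$ and has a continuous positive density. Let $\sigma_t^2=G(S_t)$, where $S$ is a one-dimensional regular filter with root $\lambda$, and $G$ is positive and $C^1$ with $G'(0)\ne0$. Then exactly one of the following holds.*

*(a) $S_{t+1}=\lambda S_t+\alpha_+(y_t^+)^2+\alpha_-(y_t^-)^2$ a.s. for some $\alpha_\pm$, and $R_1=0$.*

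*(b) There is $C<\infty$ such that $R_d\ge e^{-Cd}$ for all $d\ge1$.*

**Remark 7.** Suppose that $G$ is Lipschitz, $ES_t^2<\infty$, and every $H(y,\cdot)$ has Lipschitz constant at most $\varrho<1$. Then the last $d$ returns give $R_d=O(\varrho^{2d})$. In case (b), error $\epsilon$ therefore requires of order $\log(1/\epsilon)$ conditioning variables, whether these are optimally chosen filters or raw lags.

The constant $C$ above depends on the truth. The next result makes the dependence on persistence explicit.

**Theorem 3.2** *Let $m$ be a Borel function with $0<m_0\le m\le m_1<\infty$. Suppose that $u\mapsto m(\sqrt u)$ is $C^1$ and not affine on some open interval of positive numbers. Consider a stationary solution of*
$$y_t=\sigma_t\eta_t,\qquad\sigma_{t+1}^2=\lambda\sigma_t^2+(1-\lambda)m(y_t),$$
*where $\eta_t\sim N(0,1)$ is independent of $\mathcal F_{t-1}$. There are $c,C>0$, depending only on $m$, such that*
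$$R_d\ge c(1-\lambda)\lambda^{Cd}\quad\text{for all }\lambda\in(0,1)\text{ and }d\ge1.\tag{3.2}$$
*If also $s\mapsto E\,m(\sqrt s\,\eta_t)$ has Lipschitz constant below one on $[m_0,m_1]$, then $c$ can be chosen so that*
$$c\lambda^{Cd}\le R_d/\operatorname{Var}(\sigma_t^2)\le\lambda^{2d}.\tag{3.3}$$

By (3.3), as $\lambda\to1$ a fixed fraction of the variation in volatility is missed as long as $d\le1/(1-\lambda)$. No choice of filters (3.1) and no second stage avoids this.

### 3.2 The Designs of MSU

Three of the simulation designs of MSU illustrate the results.

* *GARCH(1,1) truth, ARCH first stage.* Here $Z\equiv0$, so Theorem 2.1 excludes recovery. Their Remark 2 verifies A0 in this case by placing the true $\sigma_{t-1}^2$ in $X_{2,t}$, but the first stage does not supply that variable.
* *GJR truth, GARCH(1,1) first stage.* Corollary 2.3 excludes recovery whenever the asymmetry coefficient is nonzero.
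* *Stochastic volatility truth.* Theorem 2.5 excludes recovery for both of their first stages.

Their two finite-memory designs satisfy A0. Their combined GARCH design is outside our assumptions, because its response to a zero return is not monotone in the lagged variance.

These findings do not contradict their theorems, which assume A0, or the gains in their simulations. They show that in the three cases above the corrected estimator still has the wrong limit.

## 4 Conclusion

For regular filters driven by returns with a positive conditional density, a static correction is exact only when the first stage already contains the true dynamics. Among models of GARCH type, it can repair a wrong link and form linear combinations of the fitted states, and it can do nothing else exactly. Robustness to wrong dynamics requires either a growing number of conditioning variables or estimation of the recursion itself.

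Our results do not cover discontinuous recursions or discrete returns, and Remark 5 shows that the conclusion can fail for the former. The error bounds cover only first stages of the form (3.1).

## Appendix

We use $c$ and $C$ for positive constants that may change from line to line. Concatenation of words is written $vw$, and $0^n$ is the word of $n$ zeros.

For a regular filter $Z$, let $M(w)=D_zF_w(0)$. Let $DZ(w)$ be the matrix of derivatives of $Z(w)$ with respect to the nonzero letters of $w$, and let $J(w)$ be its column space. The *rank* of the filter is $r=\max_w\dim J(w)\le d$. A word is *maximal* if $\dim J(w)=r$, and *invertible* if $M(w)$ is invertible. Conditions (i)–(iii) give three facts.

**(F1)** By the chain rule, the derivative with respect to a nonzero letter is continuous in all letters and in the initial state. Hence ranks cannot fall under small perturbations. By (iii) and Fubini's theorem, for each $z$ the matrix $D_zF_w(z)$ is invertible for almost every word of each length. So there are maximal invertible words with no zero letter.

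**(F2)** The path $\tau\mapsto Z(\tau v)$ is continuous on $[0,1]$, smooth on $(0,1]$, and zero at $\tau=0$. Suppose that a linear functional annihilates $J(v)$ for almost every $v$. It then does so for every $v$ by (F1), and hence it annihilates every $Z(v)$.

**(F3)** In $DZ(v0^nw)$, the columns belonging to $w$ converge to $DZ(w)$ as $n\to\infty$. The columns belonging to $v$ are $M_n\Lambda^nDZ(v)$, where $M_n=D_zF_w(\Lambda^nZ(v))\to M(w)$.

## A Proof of Theorem 2.1

We use Lemmas A.1–A.4 below. If (2.2) holds, Lemma A.1 applied to the stacked filter $(Z,S)$ gives $S_t=P(Z_t)$. Then $\sigma^2$ is recoverable by A3.

Conversely, suppose that $\sigma^2$, and hence $S$, is recoverable from $Z$. Let $r$ be the rank of $Z$. By Lemma A.3, $(Z,S)$ also has rank $r$. Fix a word $w$ with no zero letter that is maximal for $Z$ and invertible for $(Z,S)$.

*Step 1: a smooth relation near the origin.* Choose a nonsingular $r\times r$ minor of $DZ(w)$, and let $\pi$ select the corresponding $r$ coordinates of $Z$. Apply the implicit function theorem to the corresponding $r$ letters. This gives a smooth word-valued map $w(z)$, defined for $z$ near $0$, such that $w(0)=w$, the minor stays nonsingular, and
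$$\pi F_{w(z)}(z)=\pi Z(w).\tag{A.1}$$
The matrix $D_sH_w(0)$ is invertible. A second application therefore gives a smooth map $\chi$ such that, for $(z,s)$ near $0$,
$$H_{w(z)}(s)=S(w)\iff s=\chi(z).\tag{A.2}$$

Let $v$ be any word. For all large $n$, the points
$$z_\tau=\Lambda_Z^nZ(\tau v),\qquad s_\tau=\Lambda_S^nS(\tau v),\qquad0\le\tau\le1,$$
lie in these neighborhoods. Consider the path of words $W_\tau=(\tau v)\,0^n\,w(z_\tau)$. By (A.1), $\pi Z(W_\tau)$ is constant.

The $r$ rows of $\pi DZ(W_\tau)$ are independent, and the stacked derivative has rank at most $r$. So every row of $DS(W_\tau)$ is a combination of them. It follows that $S(W_\tau)$ has zero derivative on $(0,1]$. By continuity it equals $S(W_0)=S(w)$. Taking $\tau=1$ in (A.2), we obtain
$$\Lambda_S^nS(v)=\chi(\Lambda_Z^nZ(v))\quad\text{for all large }n.\tag{A.3}$$

*Step 2: the relation is polynomial.* Let $K=\lfloor\log\underline\lambda/\log\rho\rfloor$, so that $\rho^{K+1}<\underline\lambda$. Let $\chi_K$ be the Taylor polynomial of $\chi$ at $0$ of degree $K$. Since $\|\Lambda_S^{-n}\|\,\|\Lambda_Z^n\|^{K+1}\to0$, (A.3) gives
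$$S(v)=\lim_{n\to\infty}\Lambda_S^{-n}\chi_K(\Lambda_Z^nZ(v))\quad\text{for every }v.$$
The functions $v\mapsto P(Z(v))$ with $\deg P\le K$ form a finite-dimensional space, which is closed under pointwise limits. This proves (2.2).

*Step 3: a common root.* Let $T=M(w)^{-1}J(w)$ be the subspace of Lemma A.4 for the stacked filter. The matrix $M(w)$ is block diagonal and $DZ(w)$ has rank $r$, so $T$ projects injectively to the $Z$ coordinates. Thus $T$ is the graph of a linear map $L$ on a subspace $T_Z$. Invariance of $T$ gives
$$\Lambda_ZT_Z=T_Z,\qquad L\Lambda_Z=\Lambda_SL\ \text{ on }T_Z.$$
If $L\ne0$, this forces a common eigenvalue.

Suppose that $L=0$. Then $DS(W)=0$ for every maximal invertible word $W$ of the stacked filter. For invertible $v$ and large $n$, the word $v0^nw$ is of this kind. So $DS(v)=0$ by (F3), and $S\equiv0$ by (F2). ■

**Lemma A.1** *Under A1, the support in $\mathcal O$ of a regular filter $Z_t$ is the closure of $\{Z(w)\}$. For $z$ in the support, the map $w\mapsto F_w(z)$ has rank at most $r$ at every word with no zero letter.*

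**Proof.** If $z$ is in the support, then by A1 every $(y,z)$ is in the support of $(y_t,Z_t)$. By stationarity and continuity, $F(y,z)$ is in the support of $Z_t$. So the support contains $\Lambda^nz$, its limit $0$, and every $Z(w)$. The reverse inclusion follows from (iv).

The derivative of $w\mapsto F_w(Z(v))$ is a submatrix of $DZ(vw)$, so it has rank at most $r$. This bound passes to limits of the points $Z(v)$. ■

**Lemma A.2** *Let $f$ and $g$ be $C^1$ maps on an open subset of $\mathbb R^n$, with $g$ of constant rank. If $f=\Psi\circ g$ almost everywhere for some Borel $\Psi$, then $\ker Dg\subset\ker Df$ everywhere.*

**Proof.** By the constant rank theorem, there are local coordinates $(a,b)$ in which $g$ depends only on $a$ and $\ker Dg$ consists of the $b$ directions. By Fubini's theorem and continuity, $f$ does not depend on $b$. ■

**Lemma A.3** *Under A1, if a regular filter $S$ is recoverable from a regular filter $Z$ of rank $r$, then $(Z,S)$ has rank $r$.*

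**Proof.** By the recursion for $Z$, we may write $S_t=\Psi(Z_{t-p},y_{t-p},\ldots,y_{t-1})$. By A1, for almost every initial state $(z,s)$ under the stationary law,
$$H_e(H_w(s))=\Psi(F_w(z),e)\tag{A.4}$$
for Lebesgue almost all words $w$ of each length and $e$ of length $p$.

Let $w$ be maximal for $Z$, with no zero letter. By Lemma A.1 there are states $(z_k,s_k)\to0$ in the support that satisfy (A.4). For large $k$, the map $w'\mapsto F_{w'}(z_k)$ has constant rank $r$ near $w$, by (F1) and Lemma A.1.

Choose $e$ such that (A.4) holds for almost all $w'$ and $D_sH_e$ is invertible at $H_w(s_k)$. Lemma A.2 shows that $w'\mapsto(F_{w'}(z_k),H_{w'}(s_k))$ has rank $r$ at $w$. Letting $k\to\infty$, the stacked derivative at $w$ has rank at most $r$. Perturbing zero letters extends this to all words that are maximal for $Z$.

Finally, let $v$ be maximal for $(Z,S)$, and let $w$ be maximal for $Z$ and invertible for $(Z,S)$. By (F3), the word $v0^nw$ is maximal for both filters when $n$ is large. So the two ranks agree. ■

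**Lemma A.4** *For a recursion satisfying (i)–(iii), of rank $r$, there is an $r$-dimensional subspace $T$ with $\Lambda T=T$ and the following properties.*

*(a) $\Lambda^nJ(v)\to T$ for every maximal word $v$.*

*(b) $J(w)=M(w)T$ for every maximal invertible word $w$.*

**Proof.** Take such words $v$ and $w$, and let $n$ be large. By (F3), each of the two groups of columns of $DZ(v0^nw)$ has rank at least $r$. The whole matrix has rank at most $r$, so the two groups span the same space. Hence $M_n\Lambda^nJ(v)\to J(w)$, that is,
$$\Lambda^nJ(v)\to M(w)^{-1}J(w).$$
The left side does not involve $w$ and the right side does not involve $v$. So the limit $T$ depends on neither. Replacing $n$ by $n+1$ gives $\Lambda T=T$. ■

## B Proof of Theorem 2.2 and Its Corollaries

Sufficiency in Theorem 2.2 follows from A3. For necessity, note that the stacked filter is of GARCH type. By Lemma B.1 below, all its responses lie in $T$. By Step 3 of Appendix A, $T$ is the graph of a linear map $L$, which we extend to $\mathbb R^d$. Thus $S(w)=LZ(w)$ for all $w$, and $S_t=LZ_t$ by Lemma A.1. ■

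**Lemma B.1** *If a recursion satisfies (i)–(iii) and every $D_zF(y,z)$ commutes with $\Lambda$, then $Z(v)\in T$ for every word $v$.*

**Proof.** Let $w$ be maximal and invertible. Since $M(w)$ commutes with $\Lambda$, the space $J(w)=M(w)T$ is $\Lambda$-invariant. Lemma A.4(a) then gives
$$J(w)=\lim_n\Lambda^nJ(w)=T,\qquad\text{and hence}\qquad M(w)T=T.$$

Now let $v$ be any invertible word. For large $n$, the word $v0^nw$ is maximal and invertible, so $J(v0^nw)=T$. By (F3), $M_n\Lambda^nJ(v)\subset T$. Commuting $M_n$ with $\Lambda^n$ gives $M_nJ(v)\subset T$. In the limit $M(w)J(v)\subset T$, so $J(v)\subset T$. The claim follows from (F2). ■

**Proof of Corollary 2.3.** Here $F(y,z)=\Lambda_Zz+by^2$. Let $\lambda$ be the root of $S$. If $\sigma^2$ is recoverable, then $\lambda=\beta_i$ for some $i$ by Theorem 2.1. For any word $w$ and letter $y$,
$$S(wy)=L\Lambda_ZZ(w)+Lb\,y^2=S(w0)+Lb\,y^2=\lambda S(w)+Lb\,y^2.$$
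Lemma A.1 transfers this identity to $S_t$. Conversely, the stated recursion makes $S_t$ an affine function of the $i$th fitted variance. ■

**Proof of Corollary 2.4.** Stack any $d+1$ of the true recursions. By (2.2), each response function is a polynomial in $Z(w)$, so the stack has rank at most $d$. Its state Jacobians are diagonal. By Lemma B.1 its responses lie in a proper subspace of $\mathbb R^{d+1}$. Hence the $d+1$ response functions are linearly dependent. ■

## C Proof of Theorem 2.5

Suppose that $\sigma^2$ is recoverable from $Z$ with lag $p$. Given a past, let $h(W)$ be the conditional variance after the further returns $W$. In case (b) we define it by Bayes' formula. The conditional law of the latent factors has all exponential moments a.s., because their unconditional law does. So in both cases $h$ is $C^1$ in the squares of the letters, up to and including zero.

*Step 1: a rank bound.* Fix a maximal word $w$ with no zero letter. By A1 and Lemma A.1, we can fix a past whose first-stage state $z$ has these properties:

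* $z$ is in the support, and $W\mapsto F_W(z)$ has rank $r$ at $w$.
* For each $k\ge p$ there is a Borel $\Psi_k$ such that $h(Wf)=\Psi_k(F_W(z),f)$ for almost all $W$ and almost all $f$ of length $k$.

For almost every word $e$ of length $N$, the map $W\mapsto F_W(z)$ has constant rank $r$ near $we$, by (F1) and Lemma A.1. By Lemma A.2, the gradient of $W\mapsto h(Wf)$ at $we$ lies in an $r$-dimensional space that does not depend on $f$ or $k$. This holds for almost every $f$, and by continuity for $f=0^k$.

Let $u_l$ be the square of the $l$th letter from the end of $e$. Letting $e\to0^N$, we find
$$\operatorname{rank}\left[\frac{\partial h}{\partial u_l}(w0^N0^k)\right]_{p\le k\le p+d,\ 1\le l\le N}\le d\quad\text{for every }N.\tag{C.1}$$

*Step 2: case (a).* The entries in (C.1) are $a_{k+l}$. So the sequence $(a_j)$ eventually satisfies a linear recurrence with constant coefficients. Its power series is then rational, which is a contradiction.

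*Step 3: the derivatives in case (b).* Date the zero letters $0,\ldots,t-1$, where $t=N+k$. The variable $u_l$ belongs to date $j=N-l$. Let $E^*$ denote expectation given the returns before date $0$, tilted by $\exp(-\frac12\sum_{i=0}^{t-1}x_i)$. Bayes' formula gives
$$2\,\frac{\partial\log h}{\partial u_l}=E^*e^{-x_j}-\frac{E^*e^{x_t-x_j}}{E^*e^{x_t}}.\tag{C.2}$$

Suppose first that the factors at date $0$ have their stationary law. Write $\Gamma(n)=\sum_i\varsigma_i\phi_i^{|n|}$. Under $E^*$ the process is Gaussian with autocovariance $\Gamma$, and the mean of $x_j$ is shifted by $-\frac12\sum_{i=0}^{t-1}\Gamma(i-j)$. So (C.2) equals
$$\{1-e^{-\Gamma(k+l)}\}\,E^*e^{-x_j}.$$
As $N\to\infty$, this converges to a positive constant, free of $k$ and $l$, times $g(k+l)$, where
$$g(n)=\exp\Big\{-\sum_i\frac{\varsigma_i\phi_i^n}{2(1-\phi_i)}\Big\}\Big[1-\exp\Big\{-\sum_i\varsigma_i\phi_i^n\Big\}\Big].$$

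Now consider the actual law of the factors at date $0$. Each expectation $E\exp(\sum_nb_nx_n)$ is multiplied by the ratio of the actual to the stationary moment generating function of the factors, evaluated at $(\sum_nb_n\phi_i^n)_i$. For every expectation entering (C.2), this argument tends to $(-1/\{2(1-\phi_i)\})_i$. The ratios therefore cancel, and the limit is unchanged.

*Step 4: conclusion in case (b).* By (C.1), there is a nonzero polynomial $Q(x)=\sum_{k=p}^{p+d}q_kx^k$ such that $\sum_kq_kg(k+l)=0$ for all $l\ge1$. Expanding the exponentials gives
$$g(n)=\sum_\theta g_\theta\theta^n,$$
which converges absolutely for every real $n$. Here $\theta<1$ runs over the distinct products of the $\phi_i$, which form a sequence decreasing to zero.

Thus $\sum_\theta g_\theta Q(\theta)\theta^l=0$ for all $l\geq1$. Letting $l\to\infty$ shows that every $g_\theta Q(\theta)$ vanishes. So only finitely many $g_\theta$ are nonzero, and at least one is, because $g>0$. Such a sum is unbounded as $n\to-\infty$. But the formula for $g$ shows that $g(n)\to0$ as $n\to-\infty$. ■

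## D Proof of Theorem 3.1

If the recursion in (a) holds, then $S_t$ has the form (3.1) by (iv), so $R_1=0$. Assume that it does not hold. We use the squares of the letters as coordinates, with their signs held fixed.

*Step 1: two words.* We claim that there are words $w^1,w^2$ with the same length and signs such that the vectors
$$\big(\partial_sH_{w^i}(0),\ \partial_uH_{w^i}(0)\big),\qquad i=1,2,\tag{D.1}$$
are linearly independent. Here $u$ is the square of the last letter, which is nonzero.

Suppose first that $M(v)=\partial_sH_v(0)$ is constant over the words of each length. Then $\partial_sH(y,s)=\lambda$ for all $y$ and all $s$ in the interval $\{S(v)\}$. So $H(y,s)=\lambda s+H(y,0)$ on the support of $S_t$. Since (a) fails, $\partial_uH(y,0)$ takes different values at two letters of the same sign. These letters serve as $w^1$ and $w^2$.

Otherwise, by continuity there are words $v^1,v^2$ in the same open orthant with $M(v^1)\ne M(v^2)$. Since $S\not\equiv0$, condition (iii) provides $y\ne0$ at which both $\partial_sH(y,0)$ and $\partial_uH(y,0)$ are nonzero. Take $w^i=v^i0^ny$. After the first coordinate is divided by $\lambda^n$, the vectors (D.1) converge to
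$$\big(\partial_sH(y,0)M(v^i),\ \partial_uH(y,0)\big).$$
These are independent, which proves the claim for large $n$.

*Step 2: a block that can be repeated.* Choose a compact interval $I$ around $0$ on which $|G'|\ge c$, such that the independence persists for every initial state in $I$. Append enough zeros to both words that they map $I$ into its interior. Then replace all zeros by a small positive number. The coordinate $u$ still refers to the same letter.

Let $U$ be the union of two small cubes around the resulting words, and let $U'$ be a small compact neighborhood of $U$. We may assume that $H_w(I)\subset I$ for $w\in U'$. By compactness, there is $c\in(0,1)$ such that, for $w$ uniform on $U$,
$$E\{\partial_sH_w(s)\,D+\partial_uH_w(s)\,\delta\}^2\ge c(D^2+\delta^2)\quad\text{for all }s\in I\text{ and }D,\delta\in\mathbb R.\tag{D.2}$$

*Step 3: a direction that the first stage misses.* Fix any statistic (3.1) and put $k=d+1$. Consider the $k$ blocks of returns that precede date $t$. Condition on an earlier past whose state lies in $I$. By Lemma A.1 this event has positive probability, which does not depend on $k$.

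On $(U')^k$, the statistic $X_t$ is affine in the $k$ distinguished coordinates $u$. So there is a unit vector $\delta\in\mathbb R^k$ along which $X_t$ is constant. Let $D_i$ be the derivative in this direction of the state after block $i$. Then $D_0=0$ and
$$D_i=\partial_sH_w\cdot D_{i-1}+\partial_uH_w\cdot\delta_i,$$
where $w$ is the $i$th block. For independent uniform blocks, (D.2) gives $ED_i^2\ge c(ED_{i-1}^2+\delta_i^2)$. Hence $ED_k^2\ge c^k$.

The second derivative of the final state in the direction $\delta$ is at most $C^k$ on $(U')^k$. Take a step $\epsilon=\epsilon_0^k$, where $\epsilon_0$ is small and free of $k$. The step keeps $U^k$ inside $(U')^k$. It changes the final state by at least $\epsilon c^{k/2}/2$ in root mean square, and it leaves $\psi(X_t)$ unchanged. Since $|G'|\ge c$ on $I$, the triangle inequality gives
$$\int_{(U')^k}\{\sigma_t^2-\psi(X_t)\}^2\ge e^{-Ck}.$$

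All intermediate states lie in a fixed compact set. The conditional density of the $k$ blocks is therefore at least $e^{-Ck}$ on $(U')^k$. None of the constants depends on $\psi$ or on the coefficients in (3.1), so (b) follows. ■

## E Proof of Theorem 3.2

Stationarity implies $\sigma_t^2\in[m_0,m_1]$, so we may assume that $\psi$ takes values in this interval. Put $u_t=y_t|y_t|$ and $\mu(u)=m(\sqrt u)$. Let $f(\cdot|s)$ be the density of $u_t$ given $\sigma_t^2=s$.

*Step 1: splitting.* We use the device of Nummelin (1978). Choose $C^1$ densities $b_1,b_2$ with finite Fisher information and compact supports in the interval where $\mu$ is $C^1$, such that the numbers $\mu_i=\int\mu'b_i$ differ. Choose $\kappa>0$ such that $\kappa(b_1+b_2)\le f(\cdot|s)/2$ for all $s\in[m_0,m_1]$. Define
$$f_0(\cdot|s)=\frac{f(\cdot|s)-\kappa b_1-\kappa b_2}{1-2\kappa}.$$
The Fisher information of $f_0$ with respect to $s$ is at most four times that of $f$, so it is bounded.

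Generate the $N$ returns before date $t$ as follows. Draw i.i.d. labels $\xi_1,\ldots,\xi_N\in\{0,1,2\}$ with probabilities $1-2\kappa,\kappa,\kappa$, independently of the earlier past. Then, in time order, draw $u_{t-j}$ from $b_{\xi_j}$ if $\xi_j\ne0$, and from $f_0(\cdot|\sigma_{t-j}^2)$ otherwise. This reproduces the law of the returns.

Condition on the labels and on the earlier past, and let $A=\{j:\xi_j\ne0\}$. Let $\Pi$ be the orthogonal projection of $\mathbb R^A$ onto $\{\delta:\sum_{j\in A}a_j^+\delta_j=0\}$.

*Step 2: an information inequality.* Take $\delta$ in the range of $\Pi$. Shifting $(u_{t-j})_{j\in A}$ along $\delta$ leaves $X_t$ unchanged. The derivative of the conditional log density in this direction is
$$\ell=\sum_{j\in A}\delta_j\frac{b_{\xi_j}'}{b_{\xi_j}}(u_{t-j})+\sum_{j\notin A}(\partial_\delta\sigma_{t-j}^2)\,\partial_s\log f_0(u_{t-j}|\sigma_{t-j}^2).$$
In time order, the terms of $\ell$ are martingale differences. Also,
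$$|\partial_\delta\sigma_{t-j}^2|\le C(1-\lambda)\sum_{i\in A,\ i>j}\lambda^{i-j-1}|\delta_i|.$$
Young's convolution inequality therefore gives $E\ell^2\le C\|\delta\|^2$, with $C$ free of $\lambda$ and $N$.

The conditional density is $C^1$ and compactly supported along lines parallel to $\delta$, and $\psi(X_t)$ is constant on its support in each such line. Integration by parts gives
$$E[\{\sigma_t^2-\psi(X_t)\}\ell]=-E\,\partial_\delta\sigma_t^2=-(1-\lambda)\langle\delta,q\rangle,\qquad q_j=\lambda^{j-1}\mu_{\xi_j}.$$
Take $\delta=\Pi q$. By the Cauchy–Schwarz inequality, the conditional mean squared error is at least
$$c(1-\lambda)^2\|\Pi q\|^2.\tag{E.1}$$

*Step 3: averaging over the labels.* Given $A$, the matrix $\Pi$ is fixed, and the labels in $A$ are independent and uniform on $\{1,2\}$. Hence
$$E(\|\Pi q\|^2\,|\,A)\ge\frac{(\mu_1-\mu_2)^2}{4}\sum_{j\in A}\lambda^{2(j-1)}\Pi_{jj}.$$
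We have $0\le\Pi_{jj}\le1$ and $\sum_{j\in A}(1-\Pi_{jj})\le d$. So the last sum is at least the sum of $\lambda^{2(j-1)}$ over $A$ with its $d$ smallest elements removed.

Let $N\to\infty$, and let $\nu$ be the $d$th smallest element of $A$. Then $E\nu=d/(2\kappa)$. By Jensen's inequality, the expectation of the remaining sum tends to
$$\frac{2\kappa}{1-\lambda^2}\,E\lambda^{2\nu}\ge\frac{\kappa\,\lambda^{d/\kappa}}{1-\lambda}.$$
Together with (E.1), this proves (3.2).

*Step 4: proof of (3.3).* Let $\alpha<1$ be the Lipschitz constant in the statement. The conditional mean of $\sigma_{t+1}^2$ given $\sigma_t^2$ has Lipschitz constant at most $1-(1-\lambda)(1-\alpha)$. Therefore
$$\operatorname{Var}(\sigma_t^2)\le\{1-(1-\lambda)(1-\alpha)\}^2\operatorname{Var}(\sigma_t^2)+(1-\lambda)^2m_1^2.$$
It follows that $\operatorname{Var}(\sigma_t^2)\le m_1^2(1-\lambda)/(1-\alpha)$, and (3.2) gives the lower bound.

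For the upper bound, note that $\sigma_t^2-\lambda^d\sigma_{t-d}^2$ is a function of the last $d$ returns. Replacing $\sigma_{t-d}^2$ by its mean gives a predictor with mean squared error $\lambda^{2d}\operatorname{Var}(\sigma_t^2)$. ■

## References

Boyd, S. and L. O. Chua (1985), Fading memory and the problem of approximating nonlinear operators with Volterra series, *IEEE Transactions on Circuits and Systems* 32, 1150-1161.

Bühlmann, P. and A. J. McNeil (2002), An algorithm for nonparametric GARCH modelling, *Computational Statistics & Data Analysis* 40, 665-683.

Deng, R., G. Shen, and N. H. Chan (2026), Nonparametric GARCH: an iterated neural estimator, arXiv:2611.04157.

Donaldson, R. G. and M. Kamstra (1996), Forecast combining with neural networks, *Journal of Forecasting* 15, 49-61.

Engle, R. F. and V. K. Ng (1993), Measuring and testing the impact of news on volatility, *Journal of Finance* 48, 1749-1778.

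Ferrante, M. and W. J. Runggaldier (1990), On necessary conditions for the existence of finite-dimensional filters in discrete time, *Systems & Control Letters* 14, 63-69.

Hazewinkel, M., S. I. Marcus, and H. J. Sussmann (1983), Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem, *Systems & Control Letters* 3, 331-340.

Jakubczyk, B. and E. D. Sontag (1990), Controllability of nonlinear discrete-time systems: a Lie-algebraic approach, *SIAM Journal on Control and Optimization* 28, 1-33.

Kvalheim, M. D. and S. Revzen (2021), Existence and uniqueness of global Koopman eigenfunctions for stable fixed points and periodic orbits, *Physica D* 425, 132959.

Linton, O. and E. Mammen (2005), Estimating semiparametric ARCH(∞) models by kernel smoothing methods, *Econometrica* 73, 771-836.

Livšic, A. N. (1972), Cohomology of dynamical systems, *Mathematics of the USSR-Izvestiya* 6, 1278-1301.

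Long, X., L. Su, and A. Ullah (2011), Estimation and forecasting of dynamic conditional covariance: a semiparametric multivariate model, *Journal of Business & Economic Statistics* 29, 109-125.

Meister, A. and J.-P. Kreiss (2016), Statistical inference for nonparametric GARCH models, *Stochastic Processes and Their Applications* 126, 3009-3040.

Mishra, S., L. Su, and A. Ullah (2008), Semiparametric estimator of time series conditional variance, working paper, July 2008.

Nelson, D. B. (1992), Filtering and forecasting with misspecified ARCH models I: getting the right variance with the wrong model, *Journal of Econometrics* 52, 61-90.

Nummelin, E. (1978), A splitting technique for Harris recurrent Markov chains, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 43, 309-318.

Sternberg, S. (1957), Local contractions and a theorem of Poincaré, *American Journal of Mathematics* 79, 809-824.

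Straumann, D. and T. Mikosch (2006), Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: a stochastic recurrence equations approach, *Annals of Statistics* 34, 2449-2495.

Sussmann, H. J. (1977), Existence and uniqueness of minimal realizations of nonlinear systems, *Mathematical Systems Theory* 10, 263-284.

Yang, L. (2006), A semiparametric GARCH model for foreign exchange volatility, *Journal of Econometrics* 130, 365-384.
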